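# A MAXIMUM PRINCIPLE CRITERION FOR DISTRIBUTION-FREE CONVERGENCE OF KERNEL REGRESSION ESTIMATES

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the kernel estimate $m_n(x)$ of $m(x)=E(Y|X=x)$ based on an i.i.d. sample in $R^d\times R$. The kernel $K\ge0$ is bounded, bounded away from zero near the origin, and $o(|u|^{-d})$ at infinity. Under a mild semicontinuity condition, we prove that the distribution-free pointwise convergence theorems for $m_n$ hold if and only if $K$ obeys a maximum principle with a finite constant $\beta(K)$. The criterion is made explicit for polyhedral and $C^1$ windows and for a class of piecewise Hölder kernels. The infimum of $\beta(K)$ over all kernels considered is $(2/\sqrt3)^d$ up to a polynomial factor, and the Gaussian kernel attains this rate. We also show that if the number of covariates used tends to infinity along a nonrandom sequence, however slowly, then no nonrandom choice of such kernels is consistent for all distributions.

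## § 1. Introduction

Suppose that $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ are i.i.d. in $R^d\times R$, that $E|Y|<\infty$, and that $X$ has distribution $\mu$. Given a kernel $K$ and window widths $h_n>0$, the kernel estimate of $m(x)=E(Y|X=x)$ is

$$m_n(x)=\sum_{i=1}^nK\Big(\frac{X_i-x}{h_n}\Big)Y_i\Big/\sum_{i=1}^nK\Big(\frac{X_i-x}{h_n}\Big),\qquad 0/0=0. \tag{1}$$

A convergence theorem for (1) that is valid for every $\mu$ has three hypotheses, concerning $Y$, $h_n$ and $K$. Devroye (1981[1]) obtained strong convergence at $\mu$-almost every point for bounded $Y$, and Zhao and Fang (1985[2]) replaced boundedness by moment conditions. Both papers require

$$c_1I(\|u\|\le r)\le K(u)\le c_2I(\|u\|\le r), \tag{2}$$

with the same radius on the two sides. Greblicki, Krzyżak and Pawlak (1984[3]) replaced the indicator by a nonincreasing function of $\|u\|$ which is $o(\|u\|^{-d})$. Kozek, Leslie and Schuster (1998[4]) continued the search for minimal assumptions. For the integrated error, no monotone shape is needed (Devroye and Krzyżak, 1989[5]). For pointwise convergence, the conditions on $K$ in these papers are only sufficient.

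Here we determine which kernels can be used, and how good the best of them is in high dimension. Let $|u|$ be the Euclidean norm. We always assume that

(i) $K\ge0$ is a bounded Borel function, $K$ is bounded away from zero on some ball about $0$, and $|u|^dK(u)\to0$ as $|u|\to\infty$.

Where stated, we also assume that

(ii) $K$ is upper semicontinuous, and for all $u$ and $\varepsilon>0$, every neighbourhood of $u$ contains a nonempty open set on which $K>K(u)-\varepsilon$.

Continuous kernels satisfy (ii). So does the indicator of a set which is the closure of its interior.

Consider all finite sums

$$F(y)=\sum_{i=1}^Nw_iK\Big(\frac{y-x_i}{s_i}\Big),\qquad w_i>0,\quad s_i>0,\quad x_i\in R^d. \tag{3}$$

Let $\beta(K)\in[1,\infty]$ be the least constant for which all of them satisfy the maximum principle

$$\sup_yF(y)\le\beta(K)\max_{i\le N}F(x_i). \tag{4}$$

**Theorem 1.** *Suppose that $K$ satisfies* (i) *and $h_n\to0$.*

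(a) *Let $\beta(K)<\infty$ and $E|Y|<\infty$. If $nh_n^d\to\infty$, then $m_n(x)\to m(x)$ in probability for a.e. $x(\mu)$. If, for some nondecreasing sequence $b_n\ge1$,*

$$\sum_nP(|Y|>b_n)<\infty,\qquad nh_n^d/(b_n\log n)\to\infty, \tag{5}$$

*then $m_n(X)\to m(X)$ a.s.*

(b) *Let $\beta(K)=\infty$, let* (ii) *hold, and let $h_{n+1}/h_n\to1$. For every $\varepsilon\in(0,1)$ there is a distribution with $X$ bounded, $Y=m(X)\in\{0,1\}$ and $P(Y=1)\le\varepsilon$ which has the following property. For a.e. $x(\mu)$ with $m(x)=0$, we have $m_n(x)\to1$ a.s. along a nonrandom subsequence depending on $x$.*

The moment and window conditions of [2] imply (5), with $b_n=n^{1/p}$ or $b_n$ of order $(\log n)^{1/\lambda}$. Thus a kernel satisfying (i) and (ii) either supports all these convergence theorems, or fails for every choice $h_n=cn^{-\gamma}$, $\gamma>0$, with a noiseless binary response. Both parts remain true if $K$ is replaced by a Borel kernel lying between two positive multiples of $K$, since this changes $\beta(K)$, and $1/m_n-1$ in (b), by bounded factors.

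To make the criterion explicit, we call $K$ *piecewise Hölder* if there are closed convex sets $G_1,\dots,G_q$, each containing $0$ in its interior, such that $K$ satisfies a Hölder condition on each piece. Here two points outside $\bigcup\partial G_l$ are in the same piece if they belong to the same sets $G_l$. For $u\ne0$, the limits $K(u+)$ and $K(u-)$ of $K(tu)$, as $t\downarrow1$ and $t\uparrow1$, then exist.

**Theorem 2.** (a) *Let $K$ be the indicator of a compact set $S$ which is the closure of its interior and has $0$ as an interior point. If $S$ is not star-shaped about $0$, then $\beta(K)=\infty$. If $S$ is star-shaped about every point of some ball centred at $0$, then $\beta(K)<\infty$. The latter condition is also necessary when $S$ has a $C^1$ boundary or is a finite union of $d$-dimensional convex polytopes.*

(b) *Let $K$ be a piecewise Hölder kernel of compact support satisfying* (i) *and* (ii). *Then $\beta(K)<\infty$ if and only if, for some constant $C$,*

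$$K(u+)\le CK(u-)\qquad\text{for all }u\ne0. \tag{6}$$

For a radial profile with finitely many Hölder pieces, (6) says that the profile never jumps up from zero as $|u|$ increases. For example, $I(|u|\le1)+I(2\le|u|\le3)$ fails. So the two radii in (2) cannot be allowed to differ, although they may differ in [5].

The size of $\beta(K)$ also has a statistical meaning. Put

$$\bar m_h(x)=E\,YK\Big(\frac{X-x}h\Big)\Big/E\,K\Big(\frac{X-x}h\Big).$$

**Theorem 3.** *Suppose that $K$ satisfies* (i). *Then $\beta(K)$ is the least constant such that*

$$\mu\{x:\sup_n|\bar m_{h_n}(x)|>\lambda\}\le\beta(K)\,E|Y|/\lambda \tag{7}$$

*for all distributions, all positive sequences $h_n$ and all $\lambda>0$. Every such kernel satisfies*

$$\beta(K)\ge\frac1{20d}\Big(\frac2{\sqrt3}\Big)^d. \tag{8}$$

*If $K$ is $\exp(-|u|^2)$ or a scale mixture of this function, then, with an absolute constant $C$,*

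$$\beta(K)\le Cd^3\Big(\frac2{\sqrt3}\Big)^d. \tag{9}$$

No symmetry or monotonicity is assumed in (8). Its proof uses a single window width, and this leads to our last result.

**Theorem 4.** *Let $d_n\to\infty$ be nonrandom, and let $K_n$ be any nonrandom kernel on $R^{d_n}$ satisfying* (i). *For $X$ with values in $R^\infty$, define $m_n$ by* (1), *with the weight of $Y_i$ replaced by the value of $K_n$ at the first $d_n$ coordinates of $X_i-x$. For every $\varepsilon\in(0,1)$ there are a distribution with $Y=m(X)\in\{0,1\}$ and $P(Y=1)\le\varepsilon$, and nonrandom $n_1<n_2<\cdots$, such that*

$$m_{n_k}(X)\to1\quad\text{a.s. on }\{Y=0\}.$$

*If $K_n(u)=K^{(d_n)}(u/h_n)$, where $h_n\to0$ and $K^{(d)}(u)=K^{(d+1)}(u,0)$, then $X$ can be taken in a compact subset of $\ell^2$.*

The closest earlier results concern indicators. For the ball of a norm, the identification of the best constant in (7) is due to Aldaz [6]. He found the value $2^d$ for the cube and bounded the Euclidean constant by the kissing number. The sufficient condition in Theorem 2(a) is that of Morse's covering theorem [7]. Inconsistency of the moving window rule in general metric spaces is discussed in [8].

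Several of our tools are borrowed. Inequality (4) is a version, for varying scales, of Ugaheri's weak maximum principle in potential theory. Its connection with weak type bounds for ratios of potentials appears in Quinn and Verbitsky [9]. The iteration of finite configurations in Theorems 1(b) and 4 follows an idea of Preiss (see [10]). The rate $2/\sqrt3$ is that of the classical lower bound for kissing numbers, and Arias-de-Reyna, Ball and Villa [11] obtained related bounds for arbitrary norms from a sharp convolution inequality. The use of positive definiteness in proving (9) comes from the theory of spherical codes.

## § 2. Proof of the Theorems

The following conventions are in force. The letters $c,C$ stand for positive constants, and $c(x),C(x)$ for positive constants depending on $x$; their values may change. When points $x_i$ and widths $s_i$ are given, we write $k_i(y)=K((y-x_i)/s_i)$. We abbreviate $\beta(K)$ to $\beta$.

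An *$M$-trap* consists of distinct nonzero points $x_1,\dots,x_N$, widths $s_i$, and positive probabilities $p_i$ of sum one, such that

$$M\sum_jp_jk_i(x_j)<k_i(0),\qquad i=1,\dots,N. \tag{10}$$

In words, a mass $1/M$ at the origin outweighs the whole distribution $(p_j)$, as seen from each $x_i$.

The first lemma is a standard fact about linear complementarity problems.

**Lemma 1.** *Let $(a_{ij})$ be a square matrix with nonnegative entries and positive diagonal. There are $q_j\ge0$ such that $\sum_ja_{ij}q_j\ge1$ for all $i$, with equality whenever $q_i>0$.*

*Proof.* The map with components $a_{ii}^{-1}(1-\sum_{j\ne i}a_{ij}q_j)^+$ is continuous and sends $\prod_i[0,1/a_{ii}]$ into itself. Take a fixed point, by Brouwer's theorem. ∎

**Lemma 2.** *Let $\mu$ be a probability measure, $\nu$ a finite measure, $h_n$ a positive sequence and $\lambda>0$. Then the set*

$$B(\mu)=\Big\{x:\int K\Big(\frac{y-x}{h_n}\Big)\nu(dy)>\lambda\int K\Big(\frac{y-x}{h_n}\Big)\mu(dy)\text{ for some }n\Big\}$$

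*satisfies $\mu(B(\mu))\le\beta\,\nu(R^d)/\lambda$.*

*Proof.* First let $\mu$ have finite support. Let $x_i$ be its atoms in $B(\mu)$, and choose $s_i$ with $\int k_i\,d\nu>\lambda\int k_i\,d\mu$. Lemma 1 gives $w_i\ge0$ such that $F=\sum w_ik_i$ satisfies $F(x_j)\ge1$ for all $j$, with equality if $w_j>0$. By (4), $F\le\beta$ everywhere. Hence

$$\lambda\mu(B(\mu))\le\lambda\int F\,d\mu\le\int F\,d\nu\le\beta\,\nu(R^d).$$

In general, apply this to the empirical measure $\mu_N$ of $X_1,\dots,X_N$ and take expectations. By symmetry, $P(X_1\in B(\mu_N))\le\beta\,\nu(R^d)/\lambda$. Given $X_1=x\in B(\mu)$, the strong law shows that almost surely $x\in B(\mu_N)$ for all large $N$. Fatou's lemma finishes the proof. ∎

**Lemma 3.** *If an $M$-trap exists, then $\beta\ge M$. If $\beta>M\ge1$, then an $M$-trap exists.*

*Proof.* The first statement is Lemma 2 with $\mu=\sum p_j\delta_{x_j}$, $\nu=\delta_0$ and $\lambda=M$.

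If $\beta>M\ge1$, then after a translation there is a sum (3) with $F(0)>M$ and $F(x_j)\le1$ for all $j$. No $x_j$ is zero. Delete the terms with $k_i(0)=0$, and apply Lemma 1 to $a_{ij}=k_i(x_j)/k_i(0)$. With $Q=\sum q_j$, we get

$$M<\sum_iw_ik_i(0)\le\sum_iw_i\sum_jk_i(x_j)q_j=\sum_jq_jF(x_j)\le Q.$$

Keep the indices with $q_i>0$ and put $p_i=q_i/Q$. For these, $\sum_jp_jk_i(x_j)=k_i(0)/Q$, which gives (10). If a point is repeated, add its probabilities and keep one of its widths. ∎

**Lemma 4.** *Every kernel satisfying* (i) *has an $M$-trap with $M=(2/\sqrt3)^d/(20d)$ and all $s_i=1$.*

*Proof.* We use Riesz's rearrangement inequality ([12], Theorem 3.7). It states that, for nonnegative functions whose positive level sets have finite volume, $\iint f_1(x)f_2(x-y)f_3(y)\,dx\,dy$ does not decrease when each $f_i$ is replaced by its symmetric decreasing rearrangement $f_i^*$.

Put $f(u)=K(-u)$ and $A=\sup_{a>0}a\,(\mathrm{vol}\{f>a\})^{2/3}$. By (i), $0<A<\infty$. Choose $a$ such that $T=\{f>a\}$ satisfies $a(\mathrm{vol}\,T)^{2/3}\ge0.9A$. Let $r$ be the radius of a ball with the volume of $T$. The definition of $A$ gives

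$$f^*(u)\le(a/0.9)\,(r/|u|)^{2d/3}.$$

Let $\xi,\xi'$ be independent and uniform on $T$, and let $U,U'$ be independent and uniform on the unit ball. By Riesz's inequality,

$$E\,K(\xi'-\xi)\le(a/0.9)\,E|U-U'|^{-2d/3}. \tag{11}$$

Two unit balls whose centres are at distance $t$ intersect inside a ball of radius $(1-t^2/4)^{1/2}$. The function $g(t)=t^{1/3}(1-t^2/4)^{1/2}$ has its maximum $\sqrt3/2$ at $t=1$. Therefore

$$E|U-U'|^{-2d/3}\le d\int_0^2g(t)^d\frac{dt}t\le d\Big(\frac{\sqrt3}2\Big)^{d-1}\int_0^2t^{-2/3}dt<4.4\,d\Big(\frac{\sqrt3}2\Big)^d.$$

So the right side of (11) is less than $a/(4M)$.

Draw $N$ independent points from $T$. The diagonal terms contribute only $K(0)/N$ to the average below. Hence, for large $N$, there are distinct nonzero $x_1,\dots,x_N\in T$ with

$$N^{-2}\sum_{i,j}K(x_j-x_i)<a/(4M).$$

More than half of the indices $i$ satisfy $N^{-1}\sum_jK(x_j-x_i)<a/(2M)$. Keep these points and give them equal probabilities. Since $K(-x_i)>a$, we obtain (10). ∎

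**Lemma 5.** *Let $Y\in\{0,1\}$, let $k\ge0$, and put $R_n=\sum_{i\le n}k(X_i)Y_i/\sum_{i\le n}k(X_i)$. Suppose that $Y=1$ and $k(X)\ge b>0$ on an event $\{X\in A\}$ of probability $q>0$, and that $E(1-Y)k(X)\le\eta qb$. Then*

$$E(1-R_n)\le2\eta+4/(nq).$$

*Proof.* By Chebyshev's inequality, at least $nq/2$ observations fall in $A$, except with probability at most $4/(nq)$. When they do, $1-R_n\le2(nqb)^{-1}\sum(1-Y_i)k(X_i)$. ∎

**Lemma 6.** *If $\beta<\infty$, then $K(u)\le\beta\limsup_{t\uparrow1}K(tu)$ for every $u\ne0$.*

*Proof.* Call the upper limit $L$. In (3) take $w_i=1$, $s_i=\tau^i$ and $x_i=-s_iu$. Then $F(0)=NK(u)$ and $k_i(x_j)=K((1-\tau^{j-i})u)$. As $\tau\downarrow0$, the last quantity tends to $0$ if $i>j$, and has upper limit at most $L$ if $i<j$. Hence $NK(u)\le\beta(NL+K(0))$. Let $N\to\infty$. ∎

**Lemma 7.** *Let $K$ satisfy* (i) *and have compact support. Suppose that, for some $C,\alpha,\delta>0$,*

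$$K(u)\le CK(u+t(z-u))+Ct^\alpha\qquad(u\in R^d,\ |z|\le\delta,\ 0<t\le1). \tag{12}$$

*Then $\beta<\infty$.*

*Proof.* Let $F(x_j)\le1$ for all $j$. It suffices to bound $F(0)$. Put $u_i=-x_i/s_i$, and discard the terms with $K(u_i)=0$. The remaining $u_i$ lie in a fixed ball.

Suppose that $K\ge c$ on $\{|u|\le r\}$. For any $s>0$, the points $x_i$ with $s\le s_i<2s$ can be divided into a bounded number of groups of diameter at most $rs$. Evaluating $F$ at a point of a group shows that the group has weight at most $1/c$. Thus

$$\sum_{s\le s_i<2s}w_i\le C\qquad\text{for all }s>0. \tag{13}$$

Next divide all indices into a bounded number of classes, in each of which the $u_i$ are within $\delta$ of one another. In a given class, let $j$ have the smallest width. For $i$ in this class,

$$(x_j-x_i)/s_i=u_i+t(z-u_i),\qquad t=s_j/s_i,\quad z=u_i-u_j.$$

By (12) and (13), the class contributes to $F(0)$ at most

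$$CF(x_j)+C\sum_{s_i\ge s_j}w_i(s_j/s_i)^\alpha\le C+C\sum_{l\ge0}2^{-l\alpha}.\qquad∎$$

**Proof of Theorem 1.** (a) Write

$$D_n(x)=\int K\Big(\frac{y-x}{h_n}\Big)\mu(dy),\qquad A_nf(x)=\frac1{D_n(x)}\int K\Big(\frac{y-x}{h_n}\Big)f(y)\,\mu(dy).$$

By (i), $D_n>0$ on the support of $\mu$. Apply Lemma 2 with $\nu$ equal to Lebesgue measure on an arbitrarily large ball, and let $\lambda\to\infty$. This gives

$$D_n(x)\ge c(x)h_n^d\quad\text{for all }n,\qquad\text{a.e. }x(\mu). \tag{14}$$

For fixed $\delta>0$, condition (i) gives $K((y-x)/h_n)=o(h_n^d)$ uniformly on $|y-x|\ge\delta$. Hence $A_ng\to g$ a.e. for every bounded continuous $g$. For $f\in L^1(\mu)$ we then have

$$\limsup_n|A_nf-f|\le\sup_nA_n|f-g|+|f-g|\quad\text{a.e.}$$

By Lemma 2, the right side exceeds $2\lambda$ on a set of measure at most $(\beta+1)\lambda^{-1}\int|f-g|\,d\mu$. Such functions $g$ are dense in $L^1(\mu)$, so

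$$A_nf(x)\to f(x),\qquad\text{a.e. }x(\mu). \tag{15}$$

Put $S_n(Y)=(nD_n(x))^{-1}\sum_{i\le n}K((X_i-x)/h_n)Y_i$, so that $m_n(x)=S_n(Y)/S_n(1)$. It is enough to prove $S_n(Y)\to m(x)$ for $Y\ge0$, and to apply this to $Y^+$, $Y^-$ and $1$.

Let $m^{(L)}$ be the regression function of $Y\wedge L$, for $L=1,2,\dots$. Fix $x$ such that (14) holds, (15) holds for $m$ and all $m^{(L)}$, and $m^{(L)}(x)\uparrow m(x)<\infty$. Almost every $x$ has these properties.

The mean of $S_n(Y\wedge L)$ tends to $m^{(L)}(x)$, and its variance is at most $CL^2/(nD_n(x))$. The remainder $S_n(Y)-S_n(Y\wedge L)$ is nonnegative, and its mean tends to $m(x)-m^{(L)}(x)$. Letting $n\to\infty$ and then $L\to\infty$ proves convergence in probability when $nh_n^d\to\infty$.

Now assume (5). If $b_n$ is bounded, then $Y\le\sup b_n$ a.s., and we replace $b_n$ by this supremum. Otherwise $b_n\to\infty$, and by the Borel–Cantelli lemma $\max_{i\le n}Y_i\le b_n$ eventually. In both cases, almost surely $S_n(Y)=S_n(Y\wedge b_n)$ for large $n$. Comparison with $Y\wedge L$ and $Y$ shows that $ES_n(Y\wedge b_n)\to m(x)$.

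The variables $K((X_i-x)/h_n)(Y_i\wedge b_n)$ are bounded by $Cb_n$ and have variance at most $C(x)b_nD_n(x)$. For $0<\eta<1$, Bernstein's inequality and (14) give

$$P\big(|S_n(Y\wedge b_n)-ES_n(Y\wedge b_n)|>\eta\big)\le2\exp\{-c(x)\eta^2nh_n^d/b_n\}.$$

This is summable by (5). Thus $m_n(x)\to m(x)$ a.s. for a.e. $x(\mu)$, and Fubini's theorem gives (a).

(b) Put $\varepsilon_k=2^{-k}\varepsilon$ and $M_k=2^k/\varepsilon_k$. By Lemma 3, there is an $M_k$-trap $(x_{ki},s_{ki},p_{ki})$ for each $k$.

We first make each trap stable. Choose $b_{ki}>0$ slightly below $K(-x_{ki}/s_{ki})$, and $c_{kij}$ slightly above $K((x_{kj}-x_{ki})/s_{ki})$, so that

$$M_k\sum_jp_{kj}c_{kij}<b_{ki}. \tag{16}$$

By upper semicontinuity, $K<c_{kij}$ near $(x_{kj}-x_{ki})/s_{ki}$. By (ii), an arbitrarily small move of $x_{ki}$ puts $-x_{ki}/s_{ki}$ in an open set on which $K>b_{ki}$. After such moves there is $\delta_k\in(0,1)$ such that the points $0,x_{k1},x_{k2},\dots$ are at least $3\delta_k$ apart, and

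$$K\Big(\frac{v-x_{ki}}s\Big)>b_{ki},\qquad K\Big(\frac{x_{kj}+v-x_{ki}}s\Big)<c_{kij} \tag{17}$$

whenever $|v|\le2\delta_k$ and $|s/s_{ki}-1|\le\delta_k$.

Let $\xi_1,\xi_2,\dots$ be independent, with $P(\xi_k=0)=\varepsilon_k$ and $P(\xi_k=x_{ki})=(1-\varepsilon_k)p_{ki}$. Let $\pi_k$ be the smallest probability of a value of $(\xi_1,\dots,\xi_{k-1})$, with $\pi_1=1$. Define

$$X=\sum_kr_k\xi_k,\qquad Y=I(\xi_k=0\text{ for some }k).$$

The numbers $r_k>0$ are chosen successively. With $\Delta_1=1$ and $\Delta_k=\min_{l<k}r_l\delta_l$ for $k\ge2$, take $r_k$ so small that:

1. $r_k\max_i|x_{ki}|\le2^{-k}\Delta_k$;
2. $K(u)\le2^{-k}\pi_k\varepsilon_k\min_ib_{ki}$ whenever $|u|\ge\Delta_k/(2r_k\max_is_{ki})$;
3. for each $i$ there is $n(k,i)\ge2^k/(\pi_k\varepsilon_k)$ with $|h_{n(k,i)}/(r_ks_{ki})-1|\le\delta_k$.

The third requirement holds for all small $r_k$, because $h_n\to0$ and $h_{n+1}/h_n\to1$.

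By the first requirement, $X$ is bounded and $|\sum_{l>k}r_l\xi_l|\le r_k\delta_k$. Two sequences $(\xi_l)$ which first differ at place $k$ therefore give values of $X$ at distance at least $r_k\delta_k$. So $X$ determines all $\xi_k$, and $Y=m(X)$. Clearly $P(Y=1)\le\varepsilon$.

Fix a value $x=\sum_lr_lx_{l,i_l}$ of $X$ for which $Y=0$. Fix $k$, and write $i=i_k$ and $n=n(k,i)$. Let $B$ be the event that $\xi_l=x_{l,i_l}$ for all $l<k$. The event $B\cap\{\xi_k=0\}$ has probability $q=P(B)\varepsilon_k\ge\pi_k\varepsilon_k$. On this event $Y=1$, and $K((X-x)/h_n)>b_{ki}$ by (17).

Outside $B$ we have $|X-x|\ge\Delta_k$. Using (16) and (17) on $B$, and the second requirement outside $B$, we get

$$E(1-Y)K\Big(\frac{X-x}{h_n}\Big)\le P(B)\frac{b_{ki}}{M_k}+2^{-k}qb_{ki}=2^{1-k}qb_{ki}.$$

Lemma 5 gives $E(1-m_{n(k,i_k)}(x))\le8\cdot2^{-k}$. Summing over $k$, we see that $m_{n(k,i_k)}(x)\to1$ a.s. Since $n(k,i_k)\to\infty$, this proves (b). ∎

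**Proof of Theorem 2.** (a) If the closed set $S$ is not star-shaped about $0$, it contains a point $u\ne0$ such that $tu\notin S$ for all $t<1$ close to $1$. Then $\beta=\infty$ by Lemma 6. If $S$ is star-shaped about every $z$ with $|z|\le\delta$, then (12) holds, and $\beta<\infty$ by Lemma 7.

It remains to treat the two special classes. Call $u\in\partial S$ smooth if, near $u$, the set $S$ is one side of a $C^1$ hypersurface. Let $e(u)$ be the outer unit normal there. We claim that $\beta<\infty$ implies

$$\langle u,e(u)\rangle>0\qquad\text{at every smooth point }u. \tag{18}$$

Suppose that $\langle u,e\rangle\le0$, where $e=e(u)$. We construct arbitrarily many windows $x_j+s_jS$, with $\langle x_j,e\rangle>0$, such that each contains $0$ and none contains the centre $x_i$ of another. Given finitely many such windows, take $s$ so large that $-su$ lies in none of them and $u+x_j/s\notin S$ for all $j$. This is possible because $u\ne0$ and every $x_j$ points outwards at $u$.

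Since $S$ is closed, both properties persist when $u$ is replaced by $u'=u-te$ with $t>0$ small. Moreover $u'\in S$ and $\langle u',e\rangle<0$. So the window with centre $-su'$ and width $s$ can be added to the family. For $N$ such windows with unit weights, $F(0)=N$ and $F(x_j)=1$. Hence $\beta=\infty$, which proves the claim.

Now let $\beta<\infty$. The left side of (18) has a positive lower bound $2\delta$. In the $C^1$ case this follows from compactness, and in the polyhedral case it takes only finitely many values. Decrease $\delta$ so that $\{|z|\le\delta\}$ lies in the interior of $S$.

For such $z$ we have $\langle z-u,e(u)\rangle<0$, so a segment directed towards $z$ cannot leave $S$ at a smooth point. This settles the $C^1$ case. In the polyhedral case, the other boundary points lie in finitely many affine subspaces of dimension at most $d-2$. Segments to $z$ from a dense subset of $S$ avoid those points, and so lie in $S$. Since $S$ is closed, it is star-shaped about $z$.

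(b) If $\beta<\infty$, upper semicontinuity and Lemma 6 give $K(u+)\le K(u)\le\beta K(u-)$.

Conversely, assume (6). Choose $\delta$ such that every $G_l$ contains $\{|z|\le2\delta\}$. Put $\Gamma=\bigcup\partial G_l$, and fix $|z|\le\delta$ and $0<t\le1$. Let $g_l$ be the Minkowski functional of $G_l-z$. Call $v\ne0$ ordinary if it lies on the boundary of none of the closed cones $\{g_l=g_{l'}\}$. The ordinary vectors form an open dense cone.

Suppose that $u-z$ is ordinary, and that neither $u$ nor $u'=u+t(z-u)$ lies in $\Gamma$. The segment from $u$ to $u'$ meets each $\partial G_l$ at most once. At a crossing point $p$, all the surfaces through $p$ coincide near $p$, so there are just two pieces near $p$. The segment passes from the outer piece to the inner one, as does the line through $p$ directed towards $0$. The limits of $K$ along the segment at $p$ are therefore $K(p+)$ and $K(p-)$.

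Apply (6) at the crossings, of which there are at most $q$, and the Hölder condition between them. We obtain

$$K(u)\le CK(u')+C|u-u'|^\alpha, \tag{19}$$

with $C$ and $\alpha>0$ independent of $u,z,t$. This holds for a dense set of $u$. By (ii), every $u$ is a limit of points $u_k$ of this set with $K(u_k)\to K(u)$, while $\limsup K(u_k')\le K(u')$. Thus (19) holds for all $u$. Finally $|u-u'|\le Ct$ when $K(u)>0$, so (12) holds and Lemma 7 applies. ∎

**Proof of Theorem 3.** Inequality (7) is Lemma 2 with $\nu(dy)=|m(y)|\mu(dy)$. The example $Y=1$ shows that no constant below $1$ is possible. If $1\le M<\beta$, take an $M$-trap. Let $X=0$ with probability $\eta$ and $X=x_i$ with probability $(1-\eta)p_i$, and let $Y=I(X=0)/\eta$. Then $EY=1$, and by (10), $\bar m_{s_i}(x_i)>M$ for all $i$ when $\eta$ is small. So the constant in (7) is at least $M$, and $\beta$ is the least one. Inequality (8) follows from Lemmas 3 and 4.

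We turn to (9), first for $K(u)=\exp(-|u|^2)$. Here all constants are absolute. Since $\beta$ is nondecreasing in $d$ for this kernel, we may assume $d\ge8$. Let $F(x_j)\le1$ for all $j$. We bound $F(0)$, and may suppose that no $x_j$ is zero. Write

$$r_i=|x_i|,\qquad\theta_i=x_i/r_i,\qquad t_i=r_i^2/s_i^2,\qquad v_i=w_ik_i(0).$$

Then $F(0)=\sum v_i$, and for every $j$,

$$\sum_iv_ia_{ij}\le1,\qquad a_{ij}=\frac{k_i(x_j)}{k_i(0)}=\exp\Big\{t_i\frac{r_j}{r_i}\Big(2\langle\theta_i,\theta_j\rangle-\frac{r_j}{r_i}\Big)\Big\}. \tag{20}$$

Let $r=r_{j_0}$ be the smallest radius. If $t_ir\le r_i$, then $a_{ij_0}\ge e^{-3}$. By (20), these indices contribute at most $e^3$ to $F(0)$.

The remaining indices satisfy $1\le r_i/r<t_i$. Classify them according to the two integers $L=\lceil t_i\rceil\ge2$ and $\lfloor L\log(r_i/r)\rfloor$. For each $L$ there are at most $1+L\log L$ classes. Within one class, $|t_i-L|\le1$ and $|\log(r_j/r_i)|\le1/L$, so

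$$a_{ij}\ge c\exp\{L(2\langle\theta_i,\theta_j\rangle-1)\}. \tag{21}$$

Let $V$ be the sum of the $v_i$ over the class. Let $\sigma$ be the uniform distribution on the unit sphere, and $\zeta$ the first coordinate of a point with this distribution. The kernel $\exp\{2L\langle\theta,\theta'\rangle\}$ is positive semidefinite, and its integral against $\sigma(d\theta')$ does not depend on $\theta$. Evaluating its quadratic form at the signed measure $\sum v_i\delta_{\theta_i}-V\sigma$ gives

$$\sum_{i,j}v_iv_j\exp\{2L\langle\theta_i,\theta_j\rangle\}\ge V^2Ee^{2L\zeta},$$

where the sums run over the class. Together with (20) and (21), this yields

$$V\ge\sum_{i,j}v_iv_ja_{ij}\ge cV^2Ee^{L(2\zeta-1)}\ge cV^2e^{2L/d}P\Big(\zeta\ge\frac12+\frac1d\Big). \tag{22}$$

The density of $\zeta$ is at least $c\sqrt d\,(1-t^2)^{(d-3)/2}$. Integration over $[\frac12+\frac1d,\frac12+\frac2d]$ shows that the last probability is at least $cd^{-1/2}(\sqrt3/2)^d$. Summing the resulting bounds for $V$ over all classes, we get

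$$F(0)\le e^3+C\sqrt d\Big(\frac2{\sqrt3}\Big)^d\sum_{L\ge2}(1+L\log L)e^{-2L/d}\le Cd^{5/2}(\log d)\Big(\frac2{\sqrt3}\Big)^d.$$

This proves (9) for the Gaussian kernel.

For a finite scale mixture, every sum (3) is itself a Gaussian sum with the same centres, so the same bound holds. For fixed $y$, the inequality $F(y)\le\beta\max_iF(x_i)$ involves only finitely many values of the kernel. It therefore passes to general scale mixtures by approximation of the mixing measure. ∎

**Proof of Theorem 4.** Again put $\varepsilon_k=2^{-k}\varepsilon$ and $M_k=2^k/\varepsilon_k$. We define the coordinates of $X$ in stages.

Before stage $k$, the first $\ell=d_{n_{k-1}}$ coordinates have been defined, with $\ell=0$ if $k=1$. They take finitely many values $a$, with probabilities $\pi_a>0$. Choose $D$ with $(2/\sqrt3)^D/(20D)\ge M_k$. Then choose $n=n_k$, larger than the earlier indices, with

$$d_n\ge\ell+D,\qquad n\varepsilon_k\min_a\pi_a\ge2^k.$$

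The restriction $K'$ of $K_n$ to the subspace of the coordinates $\ell+1,\dots,\ell+D$ satisfies (i) on $R^D$. By Lemma 4, it has an $M_k$-trap $(x_i,p_i)$ with unit widths. Let $\xi_k$ be independent of the earlier stages, with $P(\xi_k=0)=\varepsilon_k$ and $P(\xi_k=x_i)=(1-\varepsilon_k)p_i$.

When the first $\ell$ coordinates equal $a$, let the next $D$ coordinates be $z_a+\xi_k$, and let the others up to $d_n$ be zero. Since $K_n$ vanishes at infinity, the vectors $z_a\in R^D$ can be placed so far apart that the kernel weight between points with different values of $a$ is at most

$$2^{-k}\varepsilon_k\,\min_a\pi_a\,\min_iK'(-x_i). \tag{23}$$

After all stages, put $Y=I(\xi_k=0\text{ for some }k)$. Then $X$ determines every $\xi_k$, so $Y=m(X)$. Also $P(Y=1)\le\varepsilon$.

Fix a value $x$ of $X$ for which $Y=0$. Suppose that at stage $k$ it has initial part $a$ and next block $z_a+x_i$. The event that $X$ has initial part $a$ and $\xi_k=0$ has probability $q=\pi_a\varepsilon_k$. On this event $Y=1$, and the kernel weight at $x$, for the sample size $n_k$, equals $b=K'(-x_i)$. By (10) and (23), the expectation of $1-Y$ times the kernel weight is at most

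$$\pi_ab/M_k+2^{-k}qb=2^{1-k}qb.$$

Lemma 5 gives $E(1-m_{n_k}(x))\le8\cdot2^{-k}$. Hence $m_{n_k}(x)\to1$ a.s., and Fubini's theorem gives the first assertion.

Finally, let $K_n(u)=K^{(d_n)}(u/h_n)$ as in the statement. At stage $k$, only the restriction $K^{(\ell+D)}$ is used. Choose the trap and the vectors $z_a$ for this kernel before choosing $n_k$, and then multiply them by $h_{n_k}$. For $n_k$ large enough, the new block has norm at most $2^{-k}$. The values of $X$ then lie in a compact subset of $\ell^2$. ∎
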